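# The Ibragimov–Hasminskii Constant for Bounded Normal Means Under Random Designs

Claude

*Autonomous unpublished manuscript*

**Short Title:** Linear Estimates Under Random Designs

**Key Words and Phrases:** Minimax risk, Linear estimate, Bounded normal means, Random design, Sequential design, Van Trees inequality.

## 1. Introduction

Ibragimov and Hasminskii (1984) found that the best linear estimate of a bounded normal mean comes within a fixed factor of the minimax risk. Feldman and Brown (1989) and Donoho, Liu and MacGibbon (1990) bounded this factor by 1.25. Through the hardest one-dimensional subfamily, the same number applies to every linear functional over every convex class in normal regression, provided the design is fixed. See Donoho and Liu (1991) and Donoho (1994).

For a random design one can apply this theorem conditionally, but that lets nature choose the parameter after seeing the design, as Hirshberg, Maleki and Zubizarreta (2019) point out. The two problems can be far apart. Suppose we estimate the average of $n$ means in $[-1,1]$ from $N\le n$ unit-variance observations at independent, uniformly chosen sites. The sample mean has risk at most $2/N$, whereas the conditional minimax risk is at least $(1-N/n)^2$. So the question remains whether the theorem survives randomization of the design, and with what constant.

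Pathak, Wainwright and Xiao (2023) obtained a dimension-free factor for random designs when the parameter set is an ellipsoid. Juditsky and Nemirovski (2018) treat hyperrectangles, with a fixed but arbitrary observation matrix, and lose a logarithmic factor. Chen, Valiant and Valiant (2020) study bounded values observed without error. They conjecture a constant factor there, and the largest ratio they found is 1.004.

We prove three results, all for squared error loss and normal errors.

* For finitely many bounded means, under any random design and for any linear target, the factor is at most an explicit constant $\kappa\approx1.8366$. This constant is exact, even for estimating the average of the means.
* Suppose the precisions may be allocated sequentially within a compact convex set, which may be random. A linear estimate based on a one-stage allocation then comes within the factor $\tilde\kappa=(2\Phi(1)-1)^{-2}\approx2.1456$ of the best sequential procedure. This constant is also exact.
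* For regression over a Hölder class on $[0,1]$ of exponent $0<\alpha\le1$, no finite factor holds for all random designs and linear functionals.

Section 3 proves the first two results, and Section 4 the third. The upper bounds hold for all quadratically convex sets as defined below. The examples have dependent design points. They all come from one construction, Lemma 3, which produces an estimate whose risk is asymptotically no larger than a van Trees bound.

Several ingredients are borrowed. Lemma 1 is the semidefinite relaxation used by Juditsky and Nemirovski and by Chen, Valiant and Valiant. Lemma 2 combines the van Trees inequality (Gill and Levit (1995)) with coordinatewise rounding of a normal vector (Nesterov (1998), Feige and Langberg (2006)). The idea of matching a rounding bound by functions on a discrete cube comes from Khot, Kindler, Mossel and O'Donnell (2007) and Raghavendra (2008). Our estimate uses the loss function of Huber (1964) and the limited translation device of Efron and Morris (1971).

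## 2. Definitions and Notations

Let $\theta\in\Theta\subset\mathbb R^n$. We wish to estimate $B\theta$, where $B$ is a given matrix.

A *random design* consists of a random element $\omega$ of a finite set $\Omega$, with known distribution, and vectors of precisions $d(\omega)\in[0,\infty)^n$. We observe $\omega$ and, given $\omega$, independent variables

$$Y_i\sim N(\theta_i,1/d_i(\omega)).$$

If $d_i=0$ then $Y_i$ is missing. In regression with unit variance, $d_i$ is the number of observations at site $i$ and $Y_i$ is their mean.

The risk $E_\theta|\delta-B\theta|^2$ includes the average over $\omega$, which we denote by $E_\omega$. A *linear* estimate has the form $G(\omega)Y$, where the column $G_i$ vanishes if $d_i=0$. Let $r_N$ be the minimax risk over all estimates and $r_L$ the minimax risk over linear ones. Our parameter sets are symmetric, so adding an intercept would not lower $r_L$.

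In the *sequential problem*, each $\omega$ instead specifies a nonempty compact convex set $\mathcal D(\omega)\subset[0,\infty)^n$. For example, it may specify sampling costs and a budget. A plan has a fixed finite number of stages. At stage $t$ it chooses $d^t\in[0,\infty)^n$ from $\omega$ and the earlier data, and observes

$$\sqrt{d_i^t}\,\theta_i+Z_i^t,\qquad i=1,\dots,n,$$

with new independent standard normal errors. The total $d=\sum_td^t$ must lie in $\mathcal D(\omega)$. Let $\tilde r_N$ be the minimax risk over all plans and estimates. Let $\tilde r_L$ be the minimax risk over one-stage plans with linear estimates.

We call $\Theta$ *quadratically convex* if

$$\Theta=\{\theta:(\theta_1^2,\dots,\theta_n^2)\in\mathcal T\},$$

where $\mathcal T\subset[0,\infty)^n$ is compact and convex, and contains with each point all smaller nonnegative vectors. Hyperrectangles and weighted $\ell_p$ balls with $p\ge2$ are examples. For such a set let $\mathcal S$ consist of the nonnegative definite matrices with diagonal in $\mathcal T$. Put

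$$L(G,d,\Sigma)=\operatorname{tr}(B-G)\Sigma(B-G)^T+\sum_i|G_i|^2/d_i,\qquad \Psi(\Sigma,d)=\min_GL(G,d,\Sigma),$$

with $0/0=0$. Thus $\Psi$ is the Bayes risk of the prior $N(0,\Sigma)$. If $\Sigma=VV^T$, then

$$\Psi(\Sigma,d)=\operatorname{tr}\,BV\big(I+V^T\operatorname{diag}(d)V\big)^{-1}V^TB^T.\tag{1}$$

We use the minimax theorem of Fan (1953) in the following form. If a real function is convex in one argument on a convex set, and concave and continuous in the other on a compact convex set, then $\inf\max=\max\inf$.

**Lemma 1.** *Let $\Theta$ be quadratically convex. For a random design there is a $\Sigma\in\mathcal S$ with $r_L\le E_\omega\Psi(\Sigma,d(\omega))$. For a sequential problem there is a $\Sigma\in\mathcal S$ with $\tilde r_L\le E_\omega\min_{d\in\mathcal D(\omega)}\Psi(\Sigma,d)$.*

**Proof:** A linear estimate has risk $E_\omega L(G(\omega),d(\omega),\theta\theta^T)$, and $\theta\theta^T\in\mathcal S$. The function $L$ is jointly convex in $(G,d)$ and affine in $\Sigma$. Bound the risk by the maximum over $\mathcal S$ and apply the minimax theorem. ∎

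Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

**Lemma 2.** *Let $\Theta$ be quadratically convex, let $\psi:\mathbb R\to[-1,1]$ be Lipschitz, and put $c=E\psi'(Z)$.*

*(a) If $E\psi'(Z)^2\le1$, then $r_N\ge c^2r_L$.*

*(b) If $|\psi'|\le1$, then $\tilde r_N\ge c^2\tilde r_L$.*

**Proof:** Take $\Sigma=VV^T$ from Lemma 1, and let $v_i^T$ be the rows of $V$. For $\xi\sim N(0,I)$ define the prior

$$\theta_i=|v_i|\,\psi(\zeta_i),\qquad \zeta_i=v_i\cdot\xi/|v_i|,$$

with $\theta_i=0$ if $v_i=0$. It is supported on $\Theta$. The Jacobian $\dot\theta=\partial\theta/\partial\xi$ has rows $\psi'(\zeta_i)v_i^T$, so $E\dot\theta=cV$.

Condition on $\omega$, and regard case (a) as a plan with one stage. Since $\Theta$ is bounded, we may take $\delta$ bounded. The score for $\theta$ has coordinates $\Lambda_i=\sum_t\sqrt{d_i^t}Z_i^t$. These are sums of martingale differences, and so

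$$E_\theta\Lambda=0,\qquad E_\theta\Lambda\Lambda^T=\operatorname{diag}(E_\theta d).$$

The derivative of $E_\theta\delta$ with respect to $\theta$ is $E_\theta\delta\Lambda^T$.

Put $S=\dot\theta^T\Lambda-\xi$. Integration by parts in $\xi$ gives $E\delta S^T=0$ and $E\theta S^T=-cV$. Hence

$$E(\delta-B\theta)S^T=cBV,\qquad ESS^T=I+\sum_iE[d_i\psi'(\zeta_i)^2]\,v_iv_i^T.$$

In both cases $E[d_i\psi'(\zeta_i)^2]\le Ed_i$. Projecting $\delta-B\theta$ on the coordinates of $S$ and using (1), we obtain

$$E|\delta-B\theta|^2\ge c^2\,\Psi(\Sigma,Ed).$$

In case (a), $Ed=d(\omega)$. In case (b), $Ed\in\mathcal D(\omega)$ by convexity. Averaging over $\omega$ and using Lemma 1 completes the proof. ∎

We now define the constants. For $a>0$ let

$$h_a(x)=\big(1-e^{(x^2-a^2)/2}\big)_+,\qquad u=\int_0^ah_a(x)\,dx,\qquad w=2\varphi(a).$$

On $[-a,a]$ we have $(1-h_a)\varphi=\varphi(a)$. Consequently

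$$Eh_a(Z)=2\Phi(a)-1-aw,\qquad Eh_a(Z)^2=Eh_a(Z)-uw.\tag{2}$$

The ratio $Eh_a(Z)^2/u^2$ is at least $2\varphi(a)/a$ by the Cauchy–Schwarz inequality, and it tends to zero as $a\to\infty$. So the equation

$$Eh_a(Z)^2=u^2\tag{3}$$

has a positive root. With $u$ and $w$ evaluated at such a root, define

$$\kappa=(u+w)^{-2},\qquad\tilde\kappa=(2\Phi(1)-1)^{-2}.$$

Theorem 1 will show that all roots give the same $\kappa$. Table 1 locates one, using (2) and the series $u=a^3/3-a^5/(3\cdot5)+a^7/(3\cdot5\cdot7)-\cdots$.

**Table 1: Values on Either Side of a Root of (3)**

| $a$ | $u$ | $w$ | $Eh_a(Z)^2$ | $u^2$ | $(u+w)^{-2}$ |
|---|---|---|---|---|---|
| .8847 | .198397 | .539486 | .0393659 | .0393614 | 1.83664 |
| .8848 | .198458 | .539438 | .0393848 | .0393855 | 1.83658 |

Between these rows $(u+w)'=a(a-u-w)>0$. Thus $1.8365<\kappa<1.8367$. The proofs below do not depend on this computation.

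## 3. The Exact Constants

**Theorem 1.** *For every quadratically convex $\Theta$, every $B$ and every random design,*

$$r_L\le\kappa\,r_N.$$

*No smaller constant will do, even if $\Theta$ is restricted to cubes $[-m,m]^n$, the target to $n^{-1}\sum\theta_i$, and the design to a nonrandom total number of unit-variance observations.*

**Theorem 2.** *For every quadratically convex $\Theta$, every $B$ and every sequential problem,*

$$\tilde r_L\le\tilde\kappa\,\tilde r_N.$$

*With $\mathcal D(\omega)$ allowed to be random, no smaller constant will do, even for cubes, the target $n^{-1}\sum\theta_i$, and plans with two stages.*

**Proof of Theorems 1 and 2:** For the first inequality take $\psi(x)=u^{-1}\int_0^xh_a$, with $a$ solving (3). Then $|\psi|\le1$ and $E\psi'(Z)^2=1$, while (2) gives $c=u+w$. For the second take $\psi(x)=\max(-1,\min(x,1))$. In each case apply Lemma 2.

Exactness rests on a way of enlarging a problem, which we describe in the generality needed for Section 4.

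Start from a *base problem*. It has a compact, convex, symmetric parameter set $K\subset[-1,1]^n$, a target $b\cdot\theta$, and a random design with every $d_i(\omega)>0$. Let $Q=\{-1,1\}^k$. In the *enlarged problem* the parameter is any function $f:Q\to K$, and the target is

$$\mu(f)=2^{-k}\sum_{x\in Q}b\cdot f(x).$$

Along with $\omega$ we draw an independent uniform index $j\in\{1,\dots,k\}$. The precision for $f_i(x)$ is

$$M\quad\text{if }x_j=1,\qquad\qquad k2^{-k-1}d_i(\omega)\,\pi_i(x)\quad\text{if }x_j=-1.\tag{4}$$

Here $M$ is large, and each $\pi_i\ge0$ has average one over the half $\{x_j=-1\}$. There are two versions, labelled by $q$.

* For $q=2$ we fix $\pi_i\equiv1$. This is a random design.
* For $q=1$ the statistician chooses the $\pi_i$. The available precision vectors form a compact convex set, so this is a sequential problem.

Next let $\xi\sim N(0,I_r)$, where $1\le r\le|\Omega|$. For $v\in\mathbb R^r$ write $\partial_v^*g=(v\cdot\xi)g-\partial_vg$, where $\partial_v$ is the directional derivative. For measurable $F:\mathbb R^r\to K$ put

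$$I_\omega(F,v)=\inf_p\Big\{2E\big[F\cdot\partial_v^*(b-p)\big]-|v|^2+\sum_i\frac{\|p_i\|_q^2}{d_i(\omega)}\Big\}.\tag{5}$$

The infimum is over polynomial maps $p:\mathbb R^r\to\mathbb R^n$, and the norms refer to the law of $\xi$. Define

$$\mathcal V_q=\sup E_\omega I_\omega(F,v_\omega),$$

the supremum being over $r$, $F$ and the vectors $v_\omega$. Note that $I_\omega(F,0)=0$. When $q=2$ and $F$ is Lipschitz, $\max_vI_\omega(F,v)$ is the van Trees bound for the prior $F(\xi)$.

**Lemma 3.** *Let $\Sigma=E\vartheta\vartheta^T$ for a random vector $\vartheta$ in $K$, and let $\varepsilon>0$. If $k$ is large enough, and then $M$ is large enough, the following hold in the enlarged problem.*

*(a) Every linear estimate, with any one-stage choice of $\pi$, has maximum risk at least $[E_\omega\Psi(\Sigma,d(\omega))-\varepsilon]/k$.*

*(b) Some procedure has maximum risk at most $(\mathcal V_q+\varepsilon)/k$. For $q=2$ it is a bounded continuous function of the observations. For $q=1$ it uses two stages.*

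**Proof of (a):** Put $\eta=k^{-1/4}$. We average the risk over

$$f(x)=\big(\eta\sigma+(1-\eta)x_l\big)\vartheta,$$

where the sign $\sigma$ and the index $l\le k$ are uniform, and $\sigma,l,\vartheta$ are independent.

Fix $(\omega,j)$. Let $G^+,G^-\in\mathbb R^n$ be the sums of the estimate's weights over the halves $x_j=1$ and $x_j=-1$. Write $|y|_\Sigma^2=y^T\Sigma y$. On the second half the precisions for coordinate $i$ add up to $kd_i/4$. Keeping only $l=j$ in the part of the bias that involves $x_l$, we see that the average risk is at least

$$\eta^2|G^++G^--b|_\Sigma^2+\frac{(1-\eta)^2}{k}|G^+-G^-|_\Sigma^2+\frac1k\sum_i\frac{(2G_i^-)^2}{d_i}.$$

By the Cauchy–Schwarz inequality, the first two terms add up to at least

$$\frac{|b-2G^-|_\Sigma^2}{\eta^{-2}+k(1-\eta)^{-2}}.$$

The whole expression is therefore at least $(1-o(1))\Psi(\Sigma,d)/k$.

**Proof of (b):** The estimate will learn a weight function from the accurately observed half and apply it to the other half. The main point is that the learned weights hardly depend on $j$.

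Until Step 4 we suppose that the half $x_j=1$ is observed without error. Put

$$\ell=\lceil\log k\rceil,\qquad\gamma=1/\ell,\qquad b_*=\sum_i|b_i|.$$

The letter $C$ denotes quantities bounded by a fixed power of $\ell$ times a constant depending only on the base problem. In Steps 1 and 2, $\omega$ is fixed.

*Step 1: the weights.* This step applies to every $f:Q\to[-1,1]^n$. Inner products and norms on $Q$ refer to the uniform probability, and an unmarked norm of a function is the $L_2$ norm.

Let $f^j(x)$ be the value of $f$ when $x_j$ is set to $1$. Let $D_jf(x)$ be half the difference between its values at $x_j=1$ and $x_j=-1$. Then $f-f^j=(x_j-1)D_jf$. Write $f=\sum_A\hat f(A)\prod_{l\in A}x_l$, and set

$$\iota_j=\sum_{A\ni j,\ |A|\le\ell+2}|\hat f(A)|^2.$$

Let $\mathcal H$ be the space of maps $Q\to\mathbb R^n$ of degree at most $\ell$. Define $T_f:\mathcal H\to\mathbb R^k$ by $(T_fg)_j=\langle D_jf,g\rangle$. This operator is linear in $f$, and Parseval's identity gives $\|T_f\|^2\le\sum_{|A|\le\ell+1}|A||\hat f(A)|^2$. Applying this bound to $f$ and to $f-f^j$, and using Parseval's identity again, we get

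$$\sum_j\iota_j\le C,\qquad|(T_fg)_j|\le\sqrt{\iota_j}\,\|g\|,\qquad\|T_f\|\le C,\qquad\|T_f-T_{f^j}\|\le C\sqrt{\iota_j}.\tag{6}$$

Let $\rho(t)=\max_{|v|\le\eta}(2vt-v^2)$. This function is convex and $2\eta$-Lipschitz, and $\min(t^2,\eta^2)\le\rho(t)\le t^2$. Its derivative is 2-Lipschitz and vanishes at zero. For $h\in\mathcal H$ put

$$H_f(h)=\sum_j\rho\big((T_f(b-h))_j\big),\qquad P(h)=\sum_i\frac{\|h_i\|_q^2}{d_i},$$

$$J_f(h)=H_f(h)+P(h)+\gamma\|h\|^2.$$

Let $h_f$ be the unique minimizer of $J_f$. Since $J_f(0)\le|T_fb|^2\le b_*^2$, we have $\|h_f\|\le b_*/\sqrt\gamma$.

For a second function $\tilde f$, strong convexity of $J_f$ and $J_{\tilde f}$ gives

$$2\gamma\|h_f-h_{\tilde f}\|^2\le(H_f-H_{\tilde f})(h_{\tilde f})-(H_f-H_{\tilde f})(h_f).$$

The gradient of $H_f$ is $-T_f^*\rho'(T_f(b-h))$, with $\rho'$ applied to each coordinate. On the segment joining the two minimizers, the gradient of $H_f-H_{\tilde f}$ therefore has norm at most $C\|T_f-T_{\tilde f}\|$. It follows that

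$$\|h_f-h_{\tilde f}\|\le C\|T_f-T_{\tilde f}\|.\tag{7}$$

Write $h^j=h_{f^j}$. This function can be computed from the half $x_j=1$. It does not depend on $x_j$, because $J_{f^j}$ is invariant under reversal of $x_j$ and has a unique minimizer. By (6) and (7),

$$\|h^j-h_f\|\le C\sqrt{\iota_j}.\tag{8}$$

*Step 2: the estimate.* If $q=1$, choose for the second stage

$$\pi_i=\frac{|h_i^j|+\gamma}{\|h_i^j\|_1+\gamma}.$$

Let $Y$ denote the observations on the half $x_j=-1$. Put $U=(f^j-Y)/2$, extended to $Q$ so as not to depend on $x_j$. It is normal with mean $D_jf$. If $g$ does not depend on $x_j$, then (4) gives

$$k\operatorname{Var}\langle g,U\rangle=\sum_id_i^{-1}\|g_i^2/\pi_i\|_1.$$

Put $W=\langle h^j,U\rangle$ and $W_0=\langle b,U\rangle$. For either value of $q$,

$$k\operatorname{Var}W\le P(h^j)+O(\sqrt\gamma),\qquad k\operatorname{Var}W_0\le C.\tag{9}$$

We have $\mu(f)=\mu(f^j)-\tau_j$, where $\tau_j=\langle b,D_jf\rangle=EW_0$. Let $\hat\tau_j$ be the point of $[W_0-\eta/2,\,W_0+\eta/2]$ nearest to $W$. Our estimate is

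$$\mu(f^j)-\hat\tau_j.$$

If $|W_0-\tau_j|\le\eta/2$, then $|\hat\tau_j-\tau_j|\le\min(|W-\tau_j|,\eta)$. Otherwise $|\hat\tau_j-\tau_j|\le2|W_0-\tau_j|$, and this event contributes at most

$$16\eta^{-2}E(W_0-\tau_j)^4\le Ck^{-3/2}$$

to the risk. Since $\tau_j-EW=(T_f(b-h^j))_j$, we obtain

$$E(\hat\tau_j-\tau_j)^2\le\rho\big((T_f(b-h^j))_j\big)+\operatorname{Var}W+Ck^{-3/2}.$$

By (6) and (8), replacing $h^j$ by $h_f$ changes the first term by at most $C\eta\iota_j$. It changes $P(h^j)$ by at most $C\sqrt{\iota_j}$. Also $\sum_j\sqrt{\iota_j}\le C\sqrt k$. Summing over $j$ and using (9),

$$\sum_jE(\hat\tau_j-\tau_j)^2\le J_f(h_f)+C\eta+Ck^{-1/2}+O(\sqrt\gamma).$$

Thus $k$ times the risk is at most $E_\omega J_f(h_f)+o(1)$, uniformly in $f$.

*Step 3: the limit.* We show that

$$\limsup_{k\to\infty}\ \sup_{f:Q\to K}E_\omega J_f(h_f)\le\mathcal V_q.\tag{10}$$

Take any sequence of functions $f$ with $k\to\infty$. By the definition of $\rho$ and the minimax theorem, for each $\omega$ there is a $v_\omega\in[-\eta,\eta]^k$ such that

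$$0\le J_f(h_f)\le2v_\omega\cdot T_f(b-h)-|v_\omega|^2+P(h)+\gamma\|h\|^2\quad\text{for all }h\in\mathcal H.\tag{11}$$

The choice $h=0$ shows that $|v_\omega|\le2b_*$. Along a subsequence, the Gram matrix of the $v_\omega$ converges to that of vectors $\bar v_\omega$ spanning some $\mathbb R^r$, with $r\le|\Omega|$. If $r=0$, then (11) gives $J_f(h_f)\to0$, which suffices.

Otherwise express the standard basis of $\mathbb R^r$ as linear combinations of the $\bar v_\omega$. Let $y_1,\dots,y_r\in\mathbb R^k$ be the same combinations of the $v_\omega$. They are asymptotically orthonormal, and their entries are $O(\eta)$. For $x$ uniform on $Q$, the vector

$$X=(y_1\cdot x,\dots,y_r\cdot x)$$

converges in law to $\xi$ by the central limit theorem. Its moments of each order are bounded, by Khintchine's inequality. Moreover $v_\omega\cdot x-\bar v_\omega\cdot X\to0$ in $L_2$.

Along a further subsequence $(X,f(x))$ converges in law to a pair $(\xi,\chi)$ with $\chi\in K$. Put $F(\xi)=E(\chi\mid\xi)$, which lies in $K$ by convexity.

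The adjoint of $D_j$ is $g\mapsto x_jg-D_jg$. Hence, for a fixed polynomial map $g$,

$$v_\omega\cdot T_f\,g(X)=\Big\langle f,\ (v_\omega\cdot x)g(X)-\sum_jv_{\omega j}D_j[g(X)]\Big\rangle.$$

Taylor's formula gives

$$D_j[g(X)]=\sum_sy_{sj}\,\partial_sg(X)+O\Big((1+|X|)^{\deg g}\sum_sy_{sj}^2\Big).$$

After multiplication by $v_{\omega j}$ and summation over $j$, the remainder is $O(\eta)$ in $L_1$. Since $v_\omega\cdot y_s\to\bar v_{\omega s}$, we conclude that

$$v_\omega\cdot T_f\,g(X)\longrightarrow E\big[F\cdot\partial_{\bar v_\omega}^*g\big].$$

For any fixed polynomial map $p$, the function $p(X)$ eventually belongs to $\mathcal H$. Insert it in (11) and pass to the limit, recalling that $\gamma\to0$. Taking the infimum over $p$ gives $\limsup J_f(h_f)\le I_\omega(F,\bar v_\omega)$ for each $\omega$. Every sequence has such a subsequence, so (10) follows.

*Step 4: finite $M$.* Fix a large $k$. Truncate the estimate to $[-b_*,b_*]$, which does not increase its risk. In place of $f^j$ use the observations on the half $x_j=1$, truncated to $[-1,1]$.

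By (7), the estimate is a bounded continuous function of these substituted values, of $f$, and of the standardized errors on the other half. Its risk given the substituted values is therefore uniformly continuous in those values and $f$, which range over a compact set. As $M\to\infty$, the substituted values converge in probability to $f^j$, uniformly in $f$. This proves (b). ∎

We can now finish the proof of the two theorems. Take the base problem with $K=[-1,1]$, $b=1$ and a single nonrandom precision $s$. With $\vartheta=1$ we have $\Psi=1/(1+s)$. The enlarged problem is that of estimating the average of $2^k$ means in $[-1,1]$.

Put

$$\beta(p)=E\big|Z(1-p(Z))+p'(Z)\big|.$$

Here $r=1$, and the first term in (5) is at most $2|v|\beta(p)$. So for every polynomial $p$,

$$\mathcal V_q\le\beta(p)^2+\|p\|_q^2/s.\tag{12}$$

The function $h_a$ is Lipschitz. Its Hermite partial sums therefore converge to it in $L_2(\varphi)$, together with their derivatives. Integration by parts gives

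$$E\big(Zg(Z)-g'(Z)\big)^2=Eg(Z)^2+Eg'(Z)^2.$$

Applied to the remainders, this shows that (12) also holds for $p=h_a$.

The function $x(1-h_a(x))+h_a'(x)$ vanishes for $|x|<a$ and equals $x$ for $|x|>a$. Hence $\beta(h_a)=w$. Choosing $s=\|h_a\|_q/w$, we find

$$\mathcal V_q\le\frac{(w+\|h_a\|_q)^2}{1+s}.$$

By Lemma 3, the ratio of the linear minimax risk to the unrestricted one can be made to exceed any number less than $(w+\|h_a\|_q)^{-2}$.

For $q=2$ let $a$ solve (3). Then $\|h_a\|_2=u$, and this number is $\kappa$. To obtain unit-variance observations, put $m^2=k2^{-k-1}s$ and $\theta=mf$, and take $M$ to be an integer multiple of $m^2$. Each site in one half is then observed once, and each site in the other half $M/m^2$ times.

For $q=1$ let $a=1$. By (2), $w+\|h_1\|_1=2\Phi(1)-1$, and the number is $\tilde\kappa$. ∎

## 4. Hölder Classes

For $0<\alpha\le1$ let $\mathcal G_\alpha$ be the class of functions on $[0,1]$ with $|g(t)-g(t')|\le|t-t'|^\alpha$. We observe design points $t_1,t_2,\dots$ and the values of $g$ at these points with independent standard normal errors. Under a fixed design the factor 1.25 applies to this class.

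**Theorem 3.** *Let $0<\alpha\le1$ and $R<\infty$. There exist a random design with a nonrandom number of points, and a functional which is a fixed finite linear combination of values of $g$, such that $r_L>R\,r_N$ over $\mathcal G_\alpha$.*

**Proof:** We first find a base problem in which $\mathcal V_2$ is much smaller than $\Psi$. We then place its enlargement inside $\mathcal G_\alpha$.

Let $N\ge4$ be an integer and $\lambda=1/(2\sqrt N)$. Index the coordinates by $(z,+)$ and $(z,-)$, where $z\in\{-1,1\}^N$. Put

$$K=\{\theta:\ |\theta_{z,\pm}|\le1,\ \ |\theta_{z,+}-\theta_{z,-}|\le2\lambda\ \text{ for all }z\},$$

$$b\cdot\theta=2^{-N}\sum_z\frac{\theta_{z,+}-\theta_{z,-}}2.$$

Let $\omega$ be uniform on $\{1,\dots,N\}$. Give precision $M_0$ to each coordinate $(z,z_\omega)$, and precision $2^{-N}$ to each coordinate $(z,-z_\omega)$.

*The linear risk.* Take $\vartheta_{z,\pm}=z_l/2\pm\lambda\sigma$, where the index $l\le N$ and the sign $\sigma$ are independent and uniform. For weights $G$ put

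$$G'=\sum_zz_\omega G_{z,z_\omega},\qquad G''=\sum_zz_\omega G_{z,-z_\omega}.$$

Keeping only $l=\omega$ in the part of the bias that involves $z_l$, we get

$$L(G,d(\omega),\Sigma)\ge\lambda^2(1-G'+G'')^2+\frac{(G'+G'')^2}{4N}+(G'')^2.$$

Since $(1-G'+G'')+(G'+G'')-2G''=1$, the Cauchy–Schwarz inequality gives

$$\Psi(\Sigma,d(\omega))\ge\frac1{\lambda^{-2}+4N+4}\ge\frac1{12N}.\tag{13}$$

*The value $\mathcal V_2$.* We claim that

$$\limsup_{M_0\to\infty}\mathcal V_2\le N^{-2}.\tag{14}$$

Take a sequence $M_0\to\infty$, and choices of $(r,F,v_\omega)$ which come within $o(1)$ of $\mathcal V_2$. Replacing $v_\omega$ by zero where necessary, we may assume that $I_\omega\ge0$. The choice $p=0$ in (5) then gives $|v_\omega|\le2$.

Along a subsequence $r$ is constant, each $v_\omega$ converges, and $F$ converges weakly in $L_2$. From now on $F$ and $v_\omega$ denote the limits. The limit $F$ still takes values in $K$, which is closed and convex.

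Let $p$ be a polynomial map whose coordinates $(z,-z_\omega)$ all vanish. Its penalty in (5) tends to zero, so along the subsequence

$$0\le\limsup I_\omega\le2E\big[F\cdot\partial_{v_\omega}^*(b-p)\big]-|v_\omega|^2.\tag{15}$$

Since $p$ may be multiplied by any scalar, $F_{z,z_\omega}$ is orthogonal to $\partial^*_{v_\omega}g$ for every scalar polynomial $g$. If $v_\omega\ne0$, take it as the first coordinate axis. Then $\partial_{v_\omega}^*$ raises the first index of a Hermite polynomial by one, so the Hermite expansion of $F_{z,z_\omega}$ does not involve that coordinate. Thus $F_{z,z_\omega}$ is invariant, almost everywhere, under translations along $v_\omega$.

Put $c_{z,\pm}=E[\xi F_{z,\pm}(\xi)]$. We may assume that the $v_\omega$ span $\mathbb R^r$. Indeed, conditioning $F$ on the projection of $\xi$ to their span preserves both the invariances and the numbers $v_\omega\cdot c_{z,\pm}$.

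Fix $z$, and let $E_\pm$ be the span of $\{v_\omega:z_\omega=\pm1\}$. Every $e\in\mathbb R^r$ has the form $e_++e_-$ with $e_\pm\in E_\pm$. For almost every $y$,

$$|F_{z,+}(y+e)-F_{z,-}(y)|=|F_{z,+}(y+e_-)-F_{z,-}(y+e_-)|\le2\lambda.$$

By Fubini's theorem, $|F_{z,+}(y')-F_{z,-}(y)|\le2\lambda$ for almost every pair $(y,y')$. Each of $F_{z,+}$ and $F_{z,-}$ is therefore within $2\lambda$ of a constant, and Bessel's inequality gives $|c_{z,\pm}|\le2\lambda$.

Let $\bar c_z=(c_{z,+}+c_{z,-})/2$. Since $v_\omega\cdot c_{z,z_\omega}=0$, we have

$$v_\omega\cdot(c_{z,+}-c_{z,-})/2=-z_\omega\,v_\omega\cdot\bar c_z.$$

With $p=0$, the right side of (15) is thus at most $|2^{-N}\sum_zz_\omega\bar c_z|^2$. By Bessel's inequality on $\{-1,1\}^N$, these quantities sum over $\omega$ to at most $4\lambda^2=1/N$. Their average is at most $N^{-2}$, which proves (14).

By (13), (14) and Lemma 3, there is an enlarged problem with a bounded continuous estimate whose maximum risk is less than $13/N$ times the linear minimax risk. We may choose $M_0$ and $M$ so that all precisions are integer multiples of the smallest one, $d_*$, and so that they identify $(\omega,j)$. Their total is nonrandom. The parameter consists of $2^{k+N}$ pairs $(\theta_{\nu,+},\theta_{\nu,-})$, restricted only by

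$$|\theta_{\nu,\pm}|\le1,\qquad|\theta_{\nu,+}-\theta_{\nu,-}|\le2\lambda.\tag{16}$$

*The embedding.* Choose $\Delta>0$ so that $2^{k+N+1}\Delta\le1$ and $d_*/\Delta^{2\alpha}$ is an integer. For $0\le\nu<2^{k+N}$ put

$$t_\nu=2\nu\Delta,\qquad t_{\nu,+}=t_\nu+\Delta,\qquad t_{\nu,-}=t_{\nu,+}-(2\lambda)^{1/\alpha}\Delta.$$

For $g\in\mathcal G_\alpha$, the numbers

$$\theta_{\nu,\pm}=\Delta^{-\alpha}\big(g(t_{\nu,\pm})-g(t_\nu)\big)$$

satisfy (16). As our functional we take the target of the enlarged problem, evaluated at these numbers. Where that problem prescribes precision $d$, take $d/\Delta^{2\alpha}$ observations at the corresponding point $t_{\nu,\pm}$. Also take $M_1$ observations at every $t_\nu$.

Subtract the sample mean at $t_\nu$ from those at $t_{\nu,\pm}$, divide by $\Delta^\alpha$, and apply the estimate found above. Because it is bounded and continuous, its risk converges as $M_1\to\infty$ to its risk in the enlarged problem, uniformly over the compact set (16).

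Conversely, let $\theta$ satisfy (16), and prescribe the values

$$g(t_\nu)=0,\qquad g(t_{\nu,\pm})=\Delta^\alpha\theta_{\nu,\pm}/2.$$

These values obey the Hölder condition. Within a pair this follows from (16). Since $\lambda\le1/4$, each $t_{\nu,\pm}$ is at least $\Delta/2$ from every $t_{\nu'}$ and at least $\Delta$ from every other pair, which covers the remaining cases. The values therefore extend to a member of $\mathcal G_\alpha$ (McShane (1934)).

For these functions the observations at the $t_\nu$ only add variance to a linear estimate. Halving the parameter divides the risk of a linear estimate by at most four. So $r_L$ over $\mathcal G_\alpha$ is at least one quarter of the linear minimax risk in the enlarged problem. For large $M_1$ we obtain $r_L>(N/53)\,r_N$, and $N$ is arbitrary. ∎

**Remark:** The upper bound in Theorem 1 covers independent, identically distributed design points in a finite set. We have not determined the best constant for that subclass, and Theorem 3 makes no assertion about independent designs. Nor have we determined the best constant in Theorem 2 when $\mathcal D$ is nonrandom.
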